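\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}_0}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{A Short Proof of Finite Time Bounds for Stochastic Bounded Confidence Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In stochastic bounded confidence (SBC) dynamics, agents with noisy opinions influence each other with a probability that is a non-increasing function of their disagreement. Shree, Chatterjee and Jagannathan gave a finite-time tail bound for the opinion difference of two agents who start in agreement and are subject to sub-Gaussian noise. We prove their inequality, with the same constants, by applying Markov's inequality to a hyperbolic cosine that is capped at the level of interest. No conditioning on a high probability event, stochastic comparison or symmetry of the noise is needed. For sub-Gaussian noise and equal initial opinions, the same function gives a better decay exponent for two agents, and concentration on a bistar graph, whenever the influence functions decay no faster than $x^{-\alpha}$ for some $\alpha<2$.
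\end{abstract}

\begin{IEEEkeywords}
Opinion dynamics; Markov process; Concentration inequality; Lyapunov function.
\end{IEEEkeywords}

\section{Introduction}
People who disagree strongly seldom persuade each other, and their views keep changing in the meantime. A basic question in opinion dynamics is whether such rare persuasion is enough to keep opinions close.

\subsection{Background and Motivation}
Classical models let an agent average its opinion either with its neighbors in a graph \cite{DeGroot} or with those whose opinions are near its own \cite{Deffuant,HK}. Baccelli, Chatterjee and Vishwanath \cite{BCV} combined the two mechanisms, with random influence and additive noise, into stochastic bounded confidence (SBC) dynamics. They also gave conditions for opinion differences to reach a stationary distribution. In continuous time, stationary distributions of a related model were computed in \cite{Woo}, and mean hitting times of diffusions with position-dependent resetting were studied in \cite{EM,Pinsky}.

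Finite-time bounds for SBC dynamics are due to Shree, Chatterjee and Jagannathan \cite{SCJ}, following a conference paper with Kishore \cite{Conf}. Their main result, \cite[Theorem~1]{SCJ}, concerns two agents. Its proof conditions on the trajectory staying inside a growing envelope. It compares conditional moment generating functions by symmetry, and expands a recursion with time-dependent coefficients. The probability of leaving the envelope is then handled by a stochastic comparison with a random walk and a union bound. The conference paper takes the same route, and we know of no other proof.

\subsection{Our Contributions}
We prove \cite[Theorem~1]{SCJ} without any of those steps. To bound the probability that the opinion difference is at least $k$ in absolute value, we follow the mean of
\[
V(y)=\cosh\big(\lambda\min\{|y|,k\}\big).
\]
For $|y|<k$, influence is likely enough to offset the noise if $\lambda$ is small. For $|y|\ge k$, influence may be very unlikely, but $V$ is already at its maximum and cannot grow.

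The argument has two by-products, for sub-Gaussian noise, equal initial opinions, and non-increasing influence functions that decay no faster than $x^{-\alpha}$ for some $\alpha<2$. It improves the exponent in \cite[Proposition~1]{SCJ}. It also proves, for this class, the concentration on bistar graphs conjectured in \cite[Sec.~V]{SCJ}.

The tools are standard. Finite-horizon bounds from a function whose mean grows by at most a constant per step go back to Kushner \cite[Ch.~3]{Kushner}; see also \cite[Theorem~2]{Santoyo}. Our cap plays the role of his stopped process. The hyperbolic cosine is a familiar potential in load balancing \cite{PTW}, and it appears in the symmetry argument of \cite[Claim~1]{SCJ}. The one-step computation, and the choice of $\lambda$ that balances noise against influence, are adapted from \cite{SCJ}. Our contribution is the observation that a cap at level $k$ makes the envelope unnecessary.

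\subsection{Organization}
Sec.~\ref{sec:model} defines the dynamics and Sec.~\ref{sec:two} states the two-agent bounds. Sec.~\ref{sec:proof} contains the entire proof of the main theorem. Sec.~\ref{sec:bistar} treats the bistar graph. The by-products are proved in the appendices.

\section{Stochastic Bounded Confidence Dynamics}\label{sec:model}
Agents are the vertices of a social graph, and agent $u$ holds an opinion $X_u(t)\in\mathbb{R}$ at time $t=0,1,\dots$. An \emph{influence function} is a non-increasing map $G:[0,\infty)\to[0,1]$. Its value $G(x)$ is the probability, given the past, that influence occurs along an edge whose endpoints disagree by $x$. After the influence step, each agent $u$ adds a zero mean noise $n_u(t)$ to its opinion. The noise vectors are i.i.d.\ over time. The one at time $t$ is independent of the past and of the influence decisions at time $t$.

We write $\PP$ and $\EE_0$ for probability and expectation when all initial opinions are equal. We write $G(x)\gtrsim x^{-\alpha}$ if $\liminf_{x\to\infty}x^{\alpha}G(x)>0$.

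\section{Bounds for Two-agent Dynamics}\label{sec:two}
Let $Y(t)=X_1(t)-X_2(t)$ and $\tilde n(t)=n_1(t)-n_2(t)$. When influence occurs, both agents move to their average opinion. Hence
\begin{equation}\label{eq:model}
Y(t+1)=
\begin{cases}
\tilde n(t) & \text{w.p. } G(|Y(t)|),\\
Y(t)+\tilde n(t) & \text{otherwise.}
\end{cases}
\end{equation}
This dynamics is stable if $G(x)\gtrsim x^{-(2-\delta)}$ for some $\delta>0$ \cite{BCV}.

\begin{definition}[{Sub-Gaussian Random Variable \cite[Sec.~2.3]{BLM}}]
For $\sigma>0$, a zero mean random variable $X$ belongs to $\mathcal{SG}(\sigma^2)$ if $\EE[e^{\lambda X}]\le e^{\lambda^2\sigma^2/2}$ for every real $\lambda$.
\end{definition}

The main theorem is as follows.

\begin{theorem}[{cf.\ \cite[Theorem~1]{SCJ}}]\label{thm:main}
Let $G$ be an influence function and $\tilde n(t)\in\mathcal{SG}(\sigma^2)$. For $D,\beta'>0$, put $d_t=Dt^{\frac12+\beta'}$ and $c'=D^2/(2\sigma^2)$. Then, for every integer $t\ge1$, every $k>0$ and every real $h=h(t)\in[0,t)$,
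\begin{multline}\label{eq:main}
\PP(|Y(t)|\ge k)\le 2(t-h)\exp(-c'h^{2\beta'})\\
+2\Big[\frac{t-h}{1-G(d_t)}+e^{G(d_t)h}\Big]
\exp\Big(-\frac{\sqrt{2G(d_t)}}{\sigma}k\Big).
\end{multline}
The right side is read as $+\infty$ if $G(d_t)=1$.
\end{theorem}

In \cite{SCJ}, this is stated for $k=ct^{\frac12-\beta}$, symmetric noise and $G(x)\gtrsim x^{-(2-\delta)}$. None of these restrictions is needed. The constant $c'$ is unspecified in that statement, and our value is the one in \cite[Sec.~IV-B]{SCJ}.

The proof also gives a bound without the auxiliary quantities $h$ and $d_t$.

\begin{proposition}\label{prop:two}
Let $G$ be an influence function and $\tilde n(t)\in\mathcal{SG}(\sigma^2)$. For all $t\ge1$ and $k>0$,
\begin{equation}\label{eq:clean}
\PP(|Y(t)|\ge k)\le 2et\exp\Big(-\frac{\sqrt{2G(k)}}{\sigma}k\Big).
\end{equation}
Suppose also that $G(x)\gtrsim x^{-(2-\delta)}$ with $\delta>0$, and let $c>0$ and $0<\beta<\frac12$. Then there is $\theta>0$ such that, for all $t\ge1$,
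\begin{equation}\label{eq:rate}
\PP(|Y(t)|\ge ct^{\frac12-\beta})\le 2et\exp\big(-\theta t^{\delta(1-2\beta)/4}\big).
\end{equation}
\end{proposition}

The exponent of $t$ in \cite[Proposition~1]{SCJ} is at most $\frac{\delta}{6}-\frac{2\beta}{3}$, which is positive only for $\beta<\frac{\delta}{4}$. The exponent in \eqref{eq:rate} exceeds this value by $\frac{\delta(1-2\beta)}{12}+\frac{\beta(2-\delta)}{3}$. The gain is positive, because $G\le1$ forces $\delta\le2$. Proposition~\ref{prop:two} is proved in Appendix~\ref{app:two}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
All the probability is in one lemma. The theorem then follows by comparing $k$ with $d_t$.

\subsection{The Capped Hyperbolic Cosine}

\begin{lemma}\label{lem:cap}
Let $G$ be an influence function and $\tilde n(t)\in\mathcal{SG}(\sigma^2)$. Let $t\ge1$, $k>0$, $g\ge0$ and $\lambda=\sqrt{2g}/\sigma$. Then
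\begin{equation}\label{eq:a}
\PP(|Y(t)|\ge k)\le 2e^{gt}e^{-\lambda k}.
\end{equation}
If $g\le G(k)$, then also
\begin{equation}\label{eq:b}
\PP(|Y(t)|\ge k)\le 2\big[1+t(e^g-1)\big]e^{-\lambda k}.
\end{equation}
\end{lemma}

\begin{proof}
Let $V(y)=\cosh(\lambda\min\{|y|,k\})$, so that $1\le V(y)\le\cosh(\lambda y)$. The sub-Gaussian bounds at $\lambda$ and $-\lambda$ give, for every real $x$,
\begin{equation}\label{eq:noise}
\EE[V(x+\tilde n(s))]\le e^g\cosh(\lambda x).
\end{equation}
Write $PV(y)=\EE[V(Y(s+1))\mid Y(s)=y]$. If $|y|<k$, then \eqref{eq:model}, together with \eqref{eq:noise} at $x=0$ and $x=y$, yields
\[
PV(y)\le e^g+e^g\big(1-G(|y|)\big)\big(V(y)-1\big).
\]
Here $1-G(|y|)\le1$. If $g\le G(k)$, we even have $1-G(|y|)\le1-g\le e^{-g}$. Therefore
\begin{align*}
PV(y)&\le e^gV(y),\\
PV(y)&\le V(y)+e^g-1\qquad\text{if } g\le G(k).
\end{align*}
Both inequalities also hold for $|y|\ge k$, since $V(y)$ is then the maximum of $V$. Starting from $V(0)=1$, they bound $\EE_0[V(Y(t))]$ by $e^{gt}$ and by $1+t(e^g-1)$, respectively. On the event $\{|Y(t)|\ge k\}$ we have $V(Y(t))\ge e^{\lambda k}/2$, so Markov's inequality gives \eqref{eq:a} and \eqref{eq:b}.
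\end{proof}

\subsection{Deducing the Theorem}
Let $p=\PP(|Y(t)|\ge k)$, $g=G(d_t)$ and $\lambda=\sqrt{2g}/\sigma$. We may assume that $g<1$.

\emph{Case $k\le d_t$.} Here $g\le G(k)$, so \eqref{eq:b} applies. By the inequality $1+x\le e^x$ at $x=-g$ and $x=g(h-1)$,
\begin{align*}
1+t(e^g-1)&\le e^g+(t-1)ge^g\\
&=e^g\big[1+g(h-1)\big]+(t-h)ge^g\\
&\le e^{gh}+\frac{t-h}{1-g}.
\end{align*}
Thus $p$ is at most the second term of \eqref{eq:main}.

\emph{Case $k>d_t$.} Using \eqref{eq:a} with $k^2/(2\sigma^2t^2)$ in place of $g$, we get
\[
p\le 2e^{-k^2/(2\sigma^2t)}\le 2\exp(-c't^{2\beta'})\le 2\exp(-c'h^{2\beta'}).
\]
This is at most the first term of \eqref{eq:main} if $t-h\ge1$, which covers every integer $h$. If $a:=t-h<1$, write $p=ap+(1-a)p$. By the last display, $ap$ is at most the first term. By \eqref{eq:a} and $1-a\le e^{-ga}$, we have $(1-a)p\le2e^{gh}e^{-\lambda k}$, which is at most the second term. This proves Theorem~\ref{thm:main}.\hfill$\square$

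\smallskip
Inequality \eqref{eq:a} replaces the assertion in \cite{SCJ} that $|Y(t)|$ is stochastically smaller than $|\sum_{s<t}\tilde n(s)|$. That assertion can fail. For noise uniform on $\{-1,1\}$, we have $\PP(|Y(2)|\ge1)=\frac{1+G(1)}{2}$, while the corresponding probability for the sum is $\frac12$. The proof above shows that the theorem is unaffected.

\section{SBC Dynamics on a Bistar Social Graph}\label{sec:bistar}
In the bistar model of \cite[Sec.~V]{SCJ}, two leaders, $1$ and $2$, evolve as in Sec.~\ref{sec:two}. Every other agent $f$ follows one leader $i\in\{1,2\}$ through an influence function $\tilde G$. With probability $\tilde G(|X_f(t)-X_i(t)|)$, its next opinion is $X_i(t)+n_f(t)$. Otherwise, it is $X_f(t)+n_f(t)$.

Put $\eta_f(t)=n_f(t)-\frac12(n_1(t)+n_2(t))$. We assume that
\begin{equation}\label{eq:sg}
\tilde n(t),\ \eta_f(t)\in\mathcal{SG}(\sigma^2)\quad\text{for every follower } f.
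\end{equation}
In \cite{SCJ}, the noise differences along edges lie in $[-D,D]$. That setting satisfies \eqref{eq:sg} with $\sigma=3D/2$, because a zero mean variable with values in $[-b,b]$ belongs to $\mathcal{SG}(b^2)$ by Hoeffding's lemma \cite[Sec.~2.3]{BLM}.

\begin{proposition}\label{prop:bistar}
Consider the bistar dynamics under \eqref{eq:sg}, with influence functions $G(x)\gtrsim x^{-(2-\delta)}$ and $\tilde G(x)\gtrsim x^{-(2-\tilde\delta)}$ for some $\delta,\tilde\delta>0$. Let $c>0$, $0<\beta<\frac12$ and $\varsigma=\min\{\delta,\tilde\delta\}(1-2\beta)/4$. There are $c_1,c_2>0$ such that, for all agents $u,v$ and all $t\ge1$,
\[
\PP\big(|X_u(t)-X_v(t)|\ge ct^{\frac12-\beta}\big)\le c_1\exp(-c_2t^{\varsigma}).
\]
\end{proposition}

Bounds of this form are given in \cite[Propositions~3 and~4]{SCJ} for bounded noise, $G(x)=G(0)/(1+x^{1-\delta})$ and $\tilde G(x)\gtrsim x^{-(2/3-\tilde\delta)}$. They are conjectured there to extend to all stable influence functions. Proposition~\ref{prop:bistar} confirms this throughout the range of stability quoted there, namely decay exponents below $2$. It follows from an explicit inequality, which we use in place of \cite[Theorem~3]{SCJ}.

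\begin{theorem}\label{thm:bistar}
Consider the bistar dynamics under \eqref{eq:sg}, with any influence functions $G$ and $\tilde G$. For all agents $u,v$, all $t\ge1$ and all $k>0$,
\begin{align*}
\PP\big(|X_u(t)&-X_v(t)|\ge2k\big)\\
&\le 4et^2\exp\Big(-\frac{\sqrt{2G(k)}}{\sigma}k\Big)\\
&\quad+8et\exp\Big(-\frac{\sqrt{2\tilde G(2k)}}{2\sigma}k\Big).
\end{align*}
\end{theorem}

The difficulty identified in \cite{SCJ} is that a leader may jump away from its follower when the other leader influences it. The midpoint of the leaders does not move in such a jump. We therefore measure all opinions from that midpoint and use $V$ again. Both results are proved in Appendix~\ref{app:bistar}.

\section{Concluding Remarks}
For two agents with sub-Gaussian noise and equal initial opinions, a finite-time tail bound at level $k$ needs only a lower bound on the influence probability below $k$. Capping the test function turns this observation into a short proof. The extension to the bistar graph uses the fact that followers do not affect leaders, and general social graphs are not covered here.

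\appendices
\section{Proof of Proposition~\ref{prop:two}}\label{app:two}
Take $g=G(k)$ in \eqref{eq:b}. Since $1+t(e^g-1)\le te^g\le et$, we obtain \eqref{eq:clean}.

If $G(x)\gtrsim x^{-(2-\delta)}$, monotonicity keeps $G$ bounded away from zero on bounded intervals. Hence $\kappa:=\inf_{x\ge c}x^{2-\delta}G(x)$ is positive, and
\begin{equation}\label{eq:kappa}
k\sqrt{G(k)}\ge\sqrt{\kappa}\,k^{\delta/2}\qquad\text{for all } k\ge c.
\end{equation}
Taking $k=ct^{\frac12-\beta}$ in \eqref{eq:clean} gives \eqref{eq:rate} with $\theta=\sqrt{2\kappa}\,c^{\delta/2}/\sigma$.\hfill$\square$

\section{Proofs of Theorem~\ref{thm:bistar} and Proposition~\ref{prop:bistar}}\label{app:bistar}
Let $q$ be the right side of \eqref{eq:clean}, so that $\PP(|Y(s)|\ge k)\le q$ for $0\le s\le t$. Put $g=\tilde G(2k)$, $\lambda=\sqrt{2g}/\sigma$ and $W_u=X_u-\frac12(X_1+X_2)$. Since $X_u-X_v=W_u-W_v$, Theorem~\ref{thm:bistar} follows by a union bound once we show that every agent $u$ satisfies
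\begin{equation}\label{eq:W}
\PP(|W_u(t)|\ge k)\le tq+4et\,e^{-\lambda k/2}.
\end{equation}
For a leader, this holds because $|W_u|=|Y|/2$.

Let $f$ follow leader $1$; for leader $2$, replace $Y$ by $-Y$. Condition on the past up to time $s$, and write $w=W_f(s)$ and $y=Y(s)$. The midpoint moves by $\frac12(n_1(s)+n_2(s))$ whether or not the leaders influence each other. So, with $r=\tilde G(|w-y/2|)$,
\[
W_f(s+1)=
\begin{cases}
y/2+\eta_f(s)&\text{w.p. } r,\\
w+\eta_f(s)&\text{otherwise.}
\end{cases}
\]
Define $V$ as in Lemma~\ref{lem:cap}. If $|w|<k$ and $|y|<k$, then $r\ge g$. By \eqref{eq:noise} applied to $\eta_f(s)$, the conditional mean of $V(W_f(s+1))$ is then at most
\[
e^g(1-r)V(w)+e^gr\cosh(\lambda y/2)\le V(w)+e^{1+\lambda k/2}.
\]
If $|w|\ge k$, that mean is at most $V(w)$. If $|y|\ge k$, which has probability at most $q$, it is at most $V(k)$. Summing over $s<t$, we get
\[
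\EE_0[V(W_f(t))]\le1+te^{1+\lambda k/2}+tqV(k).
\]
Markov's inequality at the level $V(k)\ge e^{\lambda k}/2$ now gives \eqref{eq:W}, and hence Theorem~\ref{thm:bistar}.

For Proposition~\ref{prop:bistar}, take $2k=ct^{\frac12-\beta}$. Apply \eqref{eq:kappa}, with $c/2$ in place of $c$, to $G$ at $k$ and to $\tilde G$ (with $\tilde\delta$) at $2k$. The bound in Theorem~\ref{thm:bistar} is then at most $12et^2\exp(-\theta t^{\varsigma})$ for some $\theta>0$ independent of $t$. We may take $c_2=\theta/2$ and $c_1=\sup_{t\ge1}12et^2\exp(-\theta t^{\varsigma}/2)<\infty$.\hfill$\square$

\end{document}
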